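# BEYOND GAUSSIAN FUSION: MINIMAX-OPTIMAL PATH CORRECTIONS OF EVERY ORDER FOR COMPOSING PRETRAINED FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The velocity of a product, geometric mean, or negation of pretrained flows can be approximated by fusing Gaussian surrogates of their endpoint posteriors. The existing guarantee for this fusion is an $O((1-t)^3)$ error near the endpoint, a rate that summed scores already achieve. At other times it needs a density-ratio hypothesis that excludes even two-component Gaussian mixtures. We determine the best accuracy attainable from any number of velocity derivatives. Consider targets that are Gaussians times a possibly multimodal factor whose logarithm has $s$ bounded derivatives. We show that the minimax error of a rule using $k$ derivatives at one point is of exact order
$$(1-t)^{\min(2s,\,2k+3)}\,(k+1)^{-s},$$
uniformly in $k$ and in $t\in(0,1)$. Negative exponents are allowed. An explicit hierarchy attains this rate, is exact on Gaussians, and reduces to Gaussian fusion at first order and late times. Its ODE reaches the composition with Wasserstein error $O(k^{-s})$, with no Lipschitz assumption on the fused field. For Gaussian fusion itself we prove the optimal rate $(1-t)^5$, with a bound linear in the dimension.

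## 1 INTRODUCTION

Given flows for densities $p_1,\dots,p_K$, training-free composition asks for a flow that samples $p_*\propto\prod_i p_i^{\alpha_i}$. Adding scores gives the wrong intermediate path (Du et al., 2023). In *Score Addition Is Not Composition*, Anonymous (2026) expresses the correct path through the endpoint posteriors of the factors. Their method, CompFM, replaces each posterior by a Gaussian whose moments come from the velocity and its Jacobian.

Their Theorem 3 shows that this field is exact for Gaussians. It bounds the error when each posterior has a bounded log-ratio to its surrogate, and it transfers that bound to the endpoint if the fused field is Lipschitz. For $C^4$ densities and nonnegative exponents it gives a late-time error of $O((1-t)^3)$. Two gaps remain. The cubic rate does not separate the correction from summed scores (Remark 1). Also, the log-ratio hypothesis fails for Gaussian mixtures, for which that paper leaves an extension open.

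We close both gaps. The results are the following.

1. **A hierarchy of corrections (§4).** For each $k\ge1$ we construct a fusion rule from $k$ velocity derivatives. It adds a polynomial correction to each Gaussian surrogate and can represent multimodal posteriors.
2. **The minimax error (§5).** The rule has error of order $(1-t)^{\min(2s,2k+3)}(k+1)^{-s}$ at every time, and no rule with the same information does better (Thm. 1).
3. **Convergence to the composition (§5).** Started from pure noise, the fused ODE has endpoint error $O(k^{-s})$ in $W_2$ (Cor. 1).
4. **Sharper guarantees for Gaussian fusion (§5).** We improve the cubic rate to a quintic one, under $C^3$ regularity and for exponents of either sign. We also remove both the dimension and the exponential from the density-ratio bound (Thm. 2).

All results concern exact population velocities. Their scope is discussed in §6.

## 2 RELATED WORK

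**Composing diffusion models.** Moufad et al. (2025) identify the term missing from classifier-free guidance as the gradient of a Rényi divergence and show that it is quadratic in the noise level. In velocity units this is the cubic rate. Feynman–Kac methods correct the mismatch with weighted particles (Skreta et al., 2025; Mattar & Freedman, 2026). We study the field that drives a single trajectory.

**Gaussian fusion.** Linhart et al. (2026) fuse Gaussian denoising posteriors for simulation-based inference, and Anonymous (2026) treats flows with free exponents. Touron et al. (2025) propagate score and precision errors in a Gaussian setting, and Touron et al. (2026) analyze Langevin annealing along the resulting bridges. To our knowledge, neither the optimal error of a derivative-based fusion rule nor a hierarchy attaining it was known.

**Higher posterior moments.** That denoiser derivatives reveal higher posterior moments is known (Meng et al., 2021; Manor & Michaeli, 2024). In expectation propagation, Opper et al. (2013) develop cumulant corrections, and Dehaene & Barthelmé (2015) show that moment matching yields unusually accurate means. Our corrections are Gram–Charlier series with a specially chosen reference Gaussian. The rate arises as a product of two approximation errors, a mechanism familiar from the estimation of integral functionals (Laurent, 1996).

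**Log-Lipschitz perturbations.** Our Lemma 2 is a standard transport–information estimate; see Otto & Villani (2000) and Khudiakova et al. (2024) for $W_2$ and $W_\infty$ versions. Its use to control the Lipschitz constant of the true velocity follows Brigati & Pedrotti (2024).

## 3 THE LOCAL STRUCTURE OF FLOW COMPOSITION

**Setup.** Fix $\alpha\in\mathbb R^K$ and put $\bar\alpha=\max(1,\sum_i|\alpha_i|)$. Throughout, $0<\int\prod_i p_i^{\alpha_i}<\infty$. For $i\in\{1,\dots,K,*\}$, let $x_t=(1-t)x_0+tx_1$ with independent $x_0\sim\mathcal N(0,I_d)$ and $x_1\sim p_i$. Define
$$v_i(t,x)=\mathbb E[x_1-x_0\mid x_t=x],\qquad m_i=\mathbb E[x_1\mid x_t=x]=x+(1-t)v_i .$$
Sums and products over $i$ run over $1,\dots,K$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm.

**Assumption 1 (admissible targets).** For an integer $s\ge1$ and some $L\ge1$,
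$$\log p_i(y)=-\tfrac12y^\top Q_iy+\varphi_i(y),\qquad \varphi_i\in C^s,\qquad \sup|\nabla^j\varphi_i|\le L\quad(1\le j\le s).$$
The symmetric matrices $Q_1,\dots,Q_K$ and $Q_*=\sum_i\alpha_iQ_i$ have spectra in $[1/L,L]$.

Any compactly supported law convolved with a nondegenerate Gaussian has this form, for every $s$ and a suitable $L$: the derivatives of $\varphi_i$ are then cumulants of a bounded random vector. This includes finite Gaussian mixtures whose components share a covariance, which may differ between factors.

An **order-$k$ rule** is any map from $t$, $x$ and $\{\nabla_x^jv_i(t,x):0\le j\le k,\ 1\le i\le K\}$ to $\mathbb R^d$. It may depend on $(d,\alpha,s,L)$, but it is not given $Q_i$ or $\varphi_i$. Unless stated otherwise, constants $C,c>0$ depend only on $(d,\alpha,s,L)$. In particular, they do not depend on $k$, $t$ or $x$.

We rescale the endpoint as $x_1=\bar x+\sigma z$, where
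$$\tau=t^2+(1-t)^2,\qquad \sigma=\frac{1-t}{\sqrt\tau},\qquad \bar x=\frac{tx}{\tau},\qquad \eta=\sigma(1+|x|).$$
Then $1-t\le\sigma\le\min(1,\sqrt2(1-t))$ and $|\bar x|\le2|x|$. Let $\nu_i$ be the density of $z$ given $x_t=x$, and let $\mu_i$ be its mean.

**Lemma 1 (derivatives are moments).** With $\kappa(z)=\exp(-\frac12(1-\sigma^2)|z|^2+\sigma\bar x\cdot z)$,
$$\nu_i\propto\kappa(z)\,p_i(\bar x+\sigma z),\qquad \nu_*\propto\kappa^{1-\sum\alpha_i}\prod_i\nu_i^{\alpha_i},\qquad v_i=\frac{2t-1}{\tau}x+\frac{\mu_i}{\sqrt\tau}. \tag{1}$$
For $0<t<1$, the derivatives of $v_i$ at $x$ up to order $k$ and the moments of $\nu_i$ up to degree $n=k+1$ determine each other.

The middle identity is Theorem 1 of Anonymous (2026). **Gaussian fusion**, written $v^{\rm G}$, replaces each $\nu_i$ in that identity by the Gaussian with the same mean and covariance. It is defined whenever the fused precision is positive definite.

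## 4 A FUSION RULE OF EVERY ORDER

Let $k\ge1$, $n=k+1$ and $r=\min(s,n+1)$. For a symmetric matrix, "clip" moves each eigenvalue to the nearest point of $[1/(2L),2L]$. The rule uses a small constant $\varepsilon$ and large constants $C_0,C_1$, chosen in App. A from $(d,\alpha,s,L)$ alone.

**Step 1: match the tails.** Let $\ell$ be the largest even integer at most $n$, and set
$$V_i(w)=\left(\frac{\mathbb E_{\nu_i}(w\cdot(z-\mu_i))^\ell}{(\ell-1)!!}\right)^{2/\ell}.$$
With $\mathbf e_j$ the coordinate vectors, clip the matrix with entries $\frac14[V_i(\mathbf e_j+\mathbf e_l)-V_i(\mathbf e_j-\mathbf e_l)]$. Call its inverse $B_i$, and let $G_i$ be the density of $\mathcal N(\mu_i,B_i^{-1})$.

**Step 2: fuse the Gaussians.** Let $G_*$ be the density of $\mathcal N(a,B_*^{-1})$, where
$$B_*=\operatorname{clip}\Big(\sum\alpha_iB_i+\big(1-\sum\alpha_i\big)(1-\sigma^2)I\Big),\qquad a=B_*^{-1}\Big(\sum\alpha_iB_i\mu_i+\big(1-\sum\alpha_i\big)\sigma\bar x\Big).$$

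**Step 3: restore all the moments.** Put
$$u=z-a,\qquad W=e^{-|u|^2/(8L)},\qquad \omega_i=G_i^2/W .$$
The weight $\omega_i$ is a multiple of a Gaussian density with precision at least $3/(4L)$. Let $P_i$ be the polynomial of degree at most $r-1$ for which $G_iP_i$ has the moments of $\nu_i$ up to degree $r-1$. Let $R_i$ be the polynomial of degree at most $n$ for which $G_iP_i+\omega_iR_i$ has the moments of $\nu_i$ up to degree $n$. Both solve linear systems with positive definite Gram matrices. Set
$$\tilde g_i=P_i+\omega_iR_i/G_i .$$

**Step 4: truncate and fuse.** Let $\mathcal E(z)=\exp(C_0(1+\eta)+2\varepsilon|u|^2)$, and let $\hat g_i$ be $\tilde g_i$ truncated to $[1/\mathcal E,\mathcal E]$. Take the mean of the density proportional to $G_*\prod_i\hat g_i^{\alpha_i}$, and project it onto the ball of radius $C_1\eta$ about the origin. Calling the result $\hat\mu$, output
$$\hat v_k(t,x)=\frac{2t-1}{\tau}x+\frac{\hat\mu}{\sqrt\tau}.$$

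**What the reference does.** An ordinary Gram–Charlier series approximates $\nu_i/G_i$ in $L^2(G_i)$. The composed posterior may be wider than $G_i$ or lie in its tail, and then this control is insufficient. Expanding against $\omega_i$ gives an approximation in $L^2(W)$, and $W$ is wider than $G_*$.

**Proposition 1 (relation to Gaussian fusion).** Under Assumption 1, $\hat v_k=v_*$ for every $k\ge1$ if all targets are Gaussian. There is also $t_1<1$, depending only on $(d,\alpha,s,L)$, such that $\hat v_1=v^{\rm G}$ for all admissible targets, all $x$ and all $t\ge t_1$.

## 5 THEORY

**Theorem 1 (minimax error of fusion).**

(i) Under Assumption 1, for all $k\ge1$, $t\in(0,1)$ and $x\in\mathbb R^d$,
$$|\hat v_k(t,x)-v_*(t,x)|\le Ce^{C|x|}\,(1-t)^{\min(2s,\,2k+3)}\,(k+1)^{-s}.$$

(ii) Suppose that some $\alpha_i$ is positive, that $\alpha$ is not a coordinate vector, and that $L\ge L_0(\alpha)$. For each $R$ there is $c_R>0$, depending only on $(R,\alpha,s,L)$, with the following property. For all $k\ge0$, $t\in(0,1)$ and $|x|\le R$, every order-$k$ rule has error at least
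$$c_R\,(1-t)^{\min(2s,\,2k+3)}\,(k+1)^{-s}$$
at $(t,x)$ for some admissible targets.

The exponents excluded in (ii) are degenerate. Without a positive exponent no targets are admissible, and a coordinate vector simply returns one of the factors.

**Corollary 1 (endpoint error).** Under Assumption 1, let $t_0\in[0,1)$ and $k\ge1$. Start $\dot X=\hat v_k(t,X)$ from the time-$t_0$ marginal of the path of $p_*$. The ODE has a unique solution up to time $1$, and
$$W_2(\operatorname{Law}X_1,\,p_*)\le C\,(1-t_0)^{\min(2s,\,2k+3)+1}\,(k+1)^{-s}.$$

At $t_0=0$ the initial law is $\mathcal N(0,I)$, so the hierarchy converges to the composition from pure noise. For $k=1$, $s\ge3$ and $t_0\ge t_1$, the corollary bounds the error added by the full-covariance fused-velocity tail of CompFM by $C(1-t_0)^6$.

The next theorem does not use Assumption 1.

**Theorem 2 (Gaussian fusion).**

(i) Suppose $\log p_i\in C^3$ with $\|\nabla^2\log p_i\|\le L_2$ and $\|\nabla^3\log p_i\|\le L_3$. Let $\rho=(1-t)/t$ and $\Delta=\max_i|\nabla\log(p_*/p_i)(m_i)|$. If $\bar\alpha L_2\rho^2\le1/4$, the fusion is well posed and, with an absolute constant $C$,
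$$|v^{\rm G}-v_*|\le C\,\bar\alpha L_3\,(\bar\alpha L_2d+\Delta^2)\,\rho^5/t .$$

(ii) Suppose only that each $p_i$ is positive and $C^3$ near $x$. Then, as $t\to1$, the fusion is eventually well posed at $x$, and $|v^{\rm G}(t,x)-v_*(t,x)|=O((1-t)^5)$.

(iii) Suppose that each endpoint posterior is uniformly within $\delta$ in log-density of its moment-matched Gaussian, and that the fused precision, in the variable $x_1$, is at least $\lambda I$ with $\lambda>0$. With $\delta'=\delta\sum_i|\alpha_i|$,
$$|v^{\rm G}-v_*|\le\frac{\delta'}{(1-t)\sqrt\lambda}.$$

Part (iii) replaces the bound $(e^{2\delta'}-1)\sqrt{d/\lambda}/(1-t)$ of Anonymous (2026).

**Remark 1 (what the Jacobian buys).** Summed scores correspond to the endpoint prediction $x/t+\sum_i\alpha_i(m_i-x/t)$. Steps 1 and 2 in the proof of Lemma 5 of Anonymous (2026) already give this prediction a cubic velocity error. By Theorem 1(ii), three is the best uniform exponent without derivatives, and five is the best with a Jacobian. Gaussian fusion is therefore rate-optimal at late times among rules that use its inputs.

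All proofs are in App. A.

## 6 LIMITATIONS

We assume exact derivatives. Network error can dominate in composition (Soiffer et al., 2026), and we report no experiments. The constants in Theorem 1 depend on the dimension, and we do not optimize that dependence. The order-$k$ rule uses $\binom{k+1+d}{d}$ moments per factor and a $d$-dimensional integral of an explicit function, so high orders are practical only in low dimension.

The lower bound concerns the field computed from one point at one time. It does not constrain samplers that combine information from many points, and we do not claim that Corollary 1 is optimal.

## 7 CONCLUSION

Each additional velocity derivative gains two powers of $1-t$, until the smoothness of the targets is exhausted. Beyond that point the error decreases as $k^{-s}$ at all times, including those at which the posteriors are multimodal. One explicit hierarchy, beginning with Gaussian fusion, is rate-optimal in both regimes.

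## A PROOFS

### A.1 Lemma 1

The likelihood of $x_1=y$ is proportional to $\exp(-|x-ty|^2/(2(1-t)^2))$. Substituting $y=\bar x+\sigma z$ turns it into a multiple of $\kappa$, which gives the first two identities. The third follows from $m_i=\bar x+\sigma\mu_i$ and $t-\tau=(1-t)(2t-1)$.

At fixed $t$, the posterior of $x_1$ is an exponential family with natural parameter $tx/(1-t)^2$. Hence $\nabla_x^jm_i$ equals $(t/(1-t)^2)^j$ times its cumulant tensor of order $j+1$. Cumulants and moments up to a given order determine each other. □

### A.2 Two standard estimates

**Lemma 2 (coupling).** Let $\nu\propto\exp(-\frac12z^\top Az+F(z))$, where $A\succ0$ and $F\in C^1$. Suppose $\nabla F$ is bounded, or Lipschitz with constant below $\lambda_{\min}(A)$. Then the mean $\mu$ satisfies $A\mu=\mathbb E_\nu\nabla F$, and for every $\ell\ge1$,
$$W_\ell\big(\nu,\mathcal N(\mu,A^{-1})\big)\le\|A^{-1}\|\,\big\|\nabla F-\mathbb E_\nu\nabla F\big\|_{L^\ell(\nu)} .$$

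*Proof.* The first claim is integration by parts. Drive the stationary Langevin diffusions $X$ of $\nu$ and $Y$ of $\mathcal N(\mu,A^{-1})$ by the same Brownian motion. Then
$$X_T-Y_T=e^{-AT}(X_0-Y_0)+\int_0^Te^{-A(T-w)}\big(\nabla F(X_w)-\mathbb E_\nu\nabla F\big)\,dw .$$
Apply Minkowski's inequality and let $T\to\infty$. □

Write $\mathcal P_n$ for the polynomials of degree at most $n$, taken componentwise for vector-valued functions.

**Lemma 3 (Hermite tails).** Let $\omega$ be a positive multiple of a Gaussian density with covariance at most $2LI$, and let $1\le j\le\min(s,n+1)$. If $f\in C^j$ and its derivatives up to order $j$ lie in $L^2(\omega)$, then
$$\operatorname{dist}_{L^2(\omega)}(f,\mathcal P_n)\le Cn^{-j/2}\|\nabla^jf\|_{L^2(\omega)} .$$

*Proof.* The inequality is homogeneous in $\omega$, and an affine change of variables reduces it to the standard Gaussian. If $f_l$ is the Hermite component of degree $l$, then $\|\nabla^jf\|^2_{L^2}=\sum_l l(l-1)\cdots(l-j+1)\|f_l\|^2_{L^2}$. For $l\ge n+1$ the coefficient is at least $cn^j$. □

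### A.3 The surrogates and Proposition 1

Put $A_i=(1-\sigma^2)I+\sigma^2Q_i$, whose spectrum lies in $[1/L,L]$. By (1), $\nu_i$ has the form in Lemma 2 with
$$F_i(z)=\sigma z\cdot(I-Q_i)\bar x+\varphi_i(\bar x+\sigma z).$$
This includes $i=*$, with $\varphi_*=\sum\alpha_i\varphi_i$. Therefore, uniformly in $\ell$,
$$|\mu_i|\le C\eta,\qquad W_\ell\big(\nu_i,\mathcal N(\mu_i,A_i^{-1})\big)\le C\sigma. \tag{2}$$
In particular $\|z-\mu_i\|_{L^\ell(\nu_i)}\le C\sqrt\ell$. If $s\ge2$, then $\nabla F_i$ is $C\sigma^2$-Lipschitz, so the distance in (2) is also at most $C\sigma^2\sqrt\ell$.

We have $((\ell-1)!!)^{1/\ell}\ge c\sqrt\ell$ and $\ell\ge n/2$. Minkowski's inequality thus gives, for $|w|\le2$,
$$\big|V_i(w)^{1/2}-(w^\top A_i^{-1}w)^{1/2}\big|\le C\min\big(\sigma/\sqrt n,\ \sigma^{\min(s,2)}\big).$$
The matrix in Step 1 therefore approximates $A_i^{-1}$ at this rate. Clipping is the Euclidean projection onto a convex set containing $A_i^{-1}$, so it does not increase the error. Hence
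$$\delta:=\max_{i\le K}\|B_i-A_i\|\le C\min\big(\sigma/\sqrt n,\ \sigma^{\min(s,2)}\big). \tag{3}$$
By (2), $|a|\le C\eta$. Choose $C_1$ so that the ball in Step 4 contains both $a$ and $\mu_*$. Since $A_*=\sum\alpha_iA_i+(1-\sum\alpha_i)(1-\sigma^2)I$, the clip in Step 2 is inactive whenever $\bar\alpha\delta\le1/(2L)$.

For Gaussian targets, $G_i=\nu_i$, $P_i=1$, $R_i=0$ and $\hat\mu=a=\mu_*$. For $k=1$, the matrix in Step 1 is the covariance of $\nu_i$, and both clips are inactive for small $\sigma$. Then $G_i$ matches all moments up to degree two, so again $P_i=1$, $R_i=0$ and $\hat\mu=a$. This is Gaussian fusion. □

### A.4 Theorem 1(i)

Put $q=\min(s,n)$, so that $q+r=\min(2s,2k+3)$. By (1), it suffices to prove
$$|\hat\mu-\mu_*|\le Ce^{C\eta}\,\eta^{q+r}\,n^{-s}. \tag{4}$$

If $\delta(1+\eta)>\varepsilon$, then (3) gives $\sqrt n\le C\eta(1+\eta)$. In this case
$$|\hat\mu-\mu_*|\le2C_1\eta\le C\eta^{2s+1}(1+\eta)^{2s}n^{-s},$$
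which implies (4). From now on assume $\delta(1+\eta)\le\varepsilon\le1/(16L\bar\alpha)$. The clip in Step 2 is then inactive.

Write $H$ for any factor of the form $C\exp(C\eta+N\varepsilon|u|^2)$, where $N$ depends only on $s$ and $\alpha$. Its value may change from line to line. Such a factor absorbs fixed powers of $\mathcal E$, of $e^{C|u|}$ and of $1+\eta+|z|$. Only finitely many values of $N$ occur. We choose $\varepsilon$ so that $N\varepsilon\le1/(16L)$ for all of them. Since $G_*\le CW^2$,
$$\int HW\le Ce^{C\eta},\qquad HG_*\le Ce^{C\eta}W. \tag{5}$$

*Step 1 (the true ratios).* Let $g_i=\nu_i/G_i$ and $h_i=\log g_i$. By the mean identity of Lemma 2,
$$\nabla h_i=(B_i-A_i)(z-\mu_i)+\nabla F_i-\mathbb E_{\nu_i}\nabla F_i .$$
Together with (3), this gives
$$|\nabla h_i|\le C\sigma+\delta|z-\mu_i|,\qquad |\nabla^jh_i|\le C\sigma^j\quad(2\le j\le s). \tag{6}$$
Integrating the first bound and using $\int e^{h_i}G_i=1$ shows that $|h_i(\mu_i)|\le C$. Hence
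$$|h_i(z)|\le C+C|z-\mu_i|+\tfrac12\delta|z-\mu_i|^2. \tag{7}$$
Now use $|z-\mu_i|\le|u|+C\eta$ and $\delta(1+\eta)\le\varepsilon$. The right side of (7) is at most $C(1+\eta)+2\varepsilon|u|^2$, with $C$ independent of $C_0$. Choose $C_0$ so large that
$$2/\mathcal E\le g_i\le\mathcal E/2. \tag{8}$$

*Step 2 (approximating the ratios).* Let $T_i$ be the Taylor polynomial of $g_i$ at $\mu_i$ of degree $r-1$. By (6) and $\delta\le C\sigma$, we have $|\nabla^rg_i|\le C\sigma^r(1+|z-\mu_i|)^rg_i$. Taylor's theorem and (7) give, for $0\le j\le r$,
$$|\nabla^j(g_i-T_i)|\le C\sigma^r\exp\big(C|z-\mu_i|+\tfrac12\delta|z-\mu_i|^2\big).$$
So the moments of $G_i(g_i-T_i)$ about $\mu_i$, up to degree $r-1$, are $O(\sigma^r)$. They equal those of $G_i(P_i-T_i)$. The corresponding Gram matrix has uniformly bounded inverse, because $r\le s$ and $B_i$ ranges over a compact set of positive definite matrices. The coefficients of $P_i-T_i$ in powers of $z-\mu_i$ are therefore $O(\sigma^r)$, and
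$$|\nabla^j(g_i-P_i)|\le\sigma^rH\qquad(0\le j\le r).$$

Set $f_i=(g_i-P_i)W/G_i$ and $e_i=g_i-\tilde g_i$. Since $\log(W/G_i)$ is quadratic with bounded Hessian and gradient $O(|u|+\eta)$, we get $|\nabla^jf_i|\le\sigma^rHW/G_i$ for $j\le r$. By construction, $G_ie_i=\omega_i(f_i-R_i)$ and
$$\int P\,G_ie_i=0\qquad\text{for all }P\in\mathcal P_n. \tag{9}$$
Thus $R_i$ is the $L^2(\omega_i)$ projection of $f_i$ onto $\mathcal P_n$. Because $(W/G_i)^2\omega_i=W$, Lemma 3 and (5) yield
$$\int e_i^2W=\int(f_i-R_i)^2\omega_i\le Ce^{C\eta}\sigma^{2r}n^{-r}. \tag{10}$$

*Step 3 (linearization).* Let $\Psi(g)=\prod_ig_i^{\alpha_i}$. By (1), $\nu_*\propto G_*\Psi(g)$. The normalizer $\int G_*\Psi(\hat g)$ is at least $ce^{-C\eta}$, and the final projection cannot increase the error. Hence
$$|\hat\mu-\mu_*|\le Ce^{C\eta}\Big|\int(z-\mu_*)\,G_*\,\big(\Psi(\hat g)-\Psi(g)\big)\Big| .$$
By (8), $|\hat g_i-g_i|\le|e_i|$, and truncation acts only where $|e_i|\ge1/\mathcal E$. It follows that $|\hat g_i-\tilde g_i|\le\mathcal Ee_i^2$. The first two derivatives of $\Psi$ on $[1/\mathcal E,\mathcal E]^K$ are bounded by $H$, so
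$$\Big|\Psi(\hat g)-\Psi(g)+\sum_i\partial_i\Psi(g)e_i\Big|\le H\sum_ie_i^2 .$$
By (5) and (10), the remainder contributes at most $Ce^{C\eta}\sigma^{2r}n^{-r}$.

Put $w_i=\partial_i\Psi(g)G_*/G_i$ and $\psi_i=(z-\mu_*)w_i$. By (9) and Cauchy–Schwarz, each linear term satisfies
$$\Big|\int\psi_iG_ie_i\Big|\le\operatorname{dist}_{L^2(\omega_i)}(\psi_i,\mathcal P_n)\Big(\int e_i^2W\Big)^{1/2}. \tag{11}$$

*Step 4 (approximating the test function).* The function $w_i$ is a constant multiple of $\nu_*/\nu_i$, and hence of $(p_*/p_i)(\bar x+\sigma z)$. Assumption 1 gives, for $j\le s$,
$$|\nabla^jw_i|\le C\big(\eta(1+|z|)\big)^j|w_i|\le\eta^jHG_*/G_i .$$
Also $(G_*/G_i)^2\omega_i=G_*^2/W\le CW^3$. We claim that
$$\operatorname{dist}_{L^2(\omega_i)}(\psi_i,\mathcal P_n)\le Ce^{C\eta}\eta^qn^{-q/2}. \tag{12}$$

If $\eta>1$, then $|\nabla^j\psi_i|\le HG_*/G_i$ for $j\le q$, and Lemma 3 gives (12).

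If $\eta\le1$, let $T$ be the Taylor polynomial of $w_i$ at $a$ of degree $q-1$. Here $\log(G_*/G_i)=-\frac12u^\top(B_*-B_i)u+O(1+|u|)$. So the supremum of $G_*/G_i$ on the segment from $a$ to $z$ is at most $Ce^{C|u|}(1+G_*(z)/G_i(z))$. Taylor's theorem gives
$$\big|\nabla^j[(z-\mu_*)(w_i-T)]\big|\le\eta^qH\,(1+G_*/G_i)\qquad(0\le j\le q).$$
In this case also $\omega_i\le Ce^{C|u|}W^3$. Since $(z-\mu_*)T\in\mathcal P_n$, Lemma 3 again gives (12).

Combining (10)–(12), and using $r\ge q$ and $\sigma\le\min(1,\eta)$, we obtain
$$|\hat\mu-\mu_*|\le Ce^{C\eta}\eta^{q+r}n^{-(q+r)/2}.$$
Either $q+r=2s$, or $n<s$ is bounded. In both cases (4) follows. □

### A.5 Theorem 1(ii)

We construct admissible targets that have the same posterior moments up to degree $n$ but different $\mu_*$. By Lemma 1, an order-$k$ rule gives the same answer on all of them. It therefore errs on one of them by at least half the distance between two such means.

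Choose $\lambda_i>0$ with $\lambda_*=\sum\alpha_i\lambda_i>0$. Let $L_0$ be the maximum of $2$ and all $\lambda_i^{\pm1}$, including $i=*$. We start from Gaussians
$$p_i\propto\exp(-\tfrac12\lambda_i|y|^2+\beta_iy_1),\qquad|\beta_i|\le1,$$
and perturb only the first coordinate. All posteriors factorize, so we may take $d=1$. The unperturbed posterior is $\nu_i=\mathcal N(\mu_i,1/A_i)$, and we write $\chi_i$ for its characteristic function.

*Invisible perturbations.* Call a function $D$ invisible for $i$ if $\int z^lD\,\nu_i=0$ for $0\le l\le n$. Suppose $\sum_jc_jP(\xi_j)=0$ for every $P\in\mathcal P_n$. Then
$$D(z)=\sum_jc_j\,e^{\mathrm i\xi_jz}/\chi_i(\xi_j) \tag{13}$$
is invisible, because $\mathbb E_{\nu_i}[z^le^{\mathrm i\xi z}]/\chi_i(\xi)$ is a polynomial of degree $l$ in $\xi$. Its real and imaginary parts are invisible too.

For real, bounded, invisible $D$, multiplying $p_i(y)$ by $1+\theta D((y-\bar x)/\sigma)$ and renormalizing preserves the posterior moments up to degree $n$. Admissibility is preserved if $|\theta|\sigma^{-j}\sup|D^{(j)}|$ is below a small constant for all $0\le j\le s$.

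*Step 1 (high frequencies; every $n\ge1$ and every $t$).* Take all $\beta_i=0$ and $\Omega=b\sqrt n$, with $b$ a large constant. Let $l_0,\dots,l_n$ be the Lagrange polynomials for the nodes $\xi_j=j/\sqrt n$. For $\xi\in\{\Omega,\Omega+1\}$, (13) shows that
$$e^{\mathrm i\xi z}-\sum_{j=0}^nl_j(\xi)\frac{\chi_i(\xi)}{\chi_i(\xi_j)}e^{\mathrm i\xi_jz}$$
is invisible. We have
$$\sum_j|l_j(\xi)|\le\frac{(2(b+1)n)^n}{n!}\le(2e(b+1))^n,\qquad \Big|\frac{\chi_i(\xi)}{\chi_i(\xi_j)}\Big|\le e^{-(b^2-1)n/(2L)} .$$
So the absolute coefficients in the subtracted sum total $o(1)$. Here and below, $o(1)$ is as $b\to\infty$, uniformly in $n,t,x$.

Put $\zeta=z-\mu_*$ and $D=\cos\Omega\zeta+\sin(\Omega+1)\zeta$. We obtain real functions $D_i$, invisible for $i$, with $\sup|D_i-D|=o(1)$ and $\sup|D_i^{(j)}|\le C\Omega^j$ for $j\le s$.

The matrix $M=\alpha\alpha^\top-\operatorname{diag}\alpha$ vanishes only if $\alpha$ is zero or a coordinate vector. Fix a unit vector $w$ with $w^\top Mw\ne0$. Perturb factor $i$ by $1+\theta w_iD_i$, and let $\mu(\theta)$ be the resulting composed posterior mean. With $S=\sum\alpha_iw_iD_i$ and expectations under $\nu_*$,
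$$\mu''(0)=\sum_{i,j}M_{ij}w_iw_j\,\mathbb E[\zeta D_iD_j]-2\,\mathbb E[\zeta S]\,\mathbb E[S].$$
The function $D^2$ equals $1+\sin\zeta$ plus sinusoids of frequency at least $2\Omega$, and $\zeta\sim\mathcal N(0,1/A_*)$. Therefore
$$\mu''(0)=(w^\top Mw)\,A_*^{-1}e^{-1/(2A_*)}+o(1).$$
Fix $b$ so that $|\mu''(0)|\ge c$. Since $\mu'''$ is uniformly bounded near zero, $|\mu(\theta)+\mu(-\theta)-2\mu(0)|\ge c\theta^2$ for small $\theta$. The choice $\theta=c'(\sigma/\Omega)^s$ is admissible for a small constant $c'$. This proves the lower bound
$$c\,\sigma^{2s}n^{-s}. \tag{14}$$
It settles the case $n\ge s$. It also settles $n<s$ when $\sigma$ is bounded below.

*Step 2 (low frequencies; $n<s$ and small $\sigma$).* Constants may now depend on $R$. Choose $i$ with $\alpha_i\ne0$, and define
$$\Gamma=(\mu_*-\mu_i)/\sigma,\qquad V=(A_*^{-1}-A_i^{-1})/\sigma^2 .$$
Both are bounded, since $A_j=1+O(\sigma^2)$ and $\mu_j=\sigma((1-\lambda_j)\bar x+\beta_j)/A_j$, with $\beta_*=\sum\alpha_j\beta_j$. The linear form $\beta_*-\beta_i$ is nonzero, because $\alpha$ is not a coordinate vector. So for small $\sigma$, varying $\beta\in[-1,1]^K$ moves $\Gamma$ over an interval of length at least $c$, while $V$ stays fixed.

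Use (13) with $\xi_j=\sigma j$ and $c_j=(-1)^{n+1-j}\binom{n+1}{j}$ for $0\le j\le n+1$. Then $\sup|D^{(j)}|\le C\sigma^j$ for $j\le s$. As $D$ is a finite difference of order $n+1$ and step $\sigma$ in $\xi$, we also have $|D(z)|\le C\sigma^{n+1}(1+|z|)^{n+1}$.

Let $f(y)=y\exp(\mathrm i\Gamma y-Vy^2/2)$. Since $\mathbb E_{\nu_*}[(z-\mu_*)e^{\mathrm i\xi z}]=\mathrm i\xi\chi_*(\xi)/A_*$,
$$\mathbb E_{\nu_*}[(z-\mu_*)D]=\frac{\mathrm i}{\sigma A_*}\sum_jc_jf(\sigma^2j)=\frac{\mathrm i\,\sigma^{2n+1}}{A_*}\big(f^{(n+1)}(0)+O(\sigma^2)\big).$$
Here $f^{(n+1)}(0)$ is $(n+1)\mathrm i^n$ times a monic polynomial of degree $n$ in $\Gamma$. Such a polynomial has supremum bounded below on any interval of length $c$. For a suitable $\beta$, the real or the imaginary part of $D$ therefore has covariance with $z$ of magnitude at least $c\sigma^{2n+1}$. Call that part $D_0$.

Perturb only factor $i$, by $1+\theta D_0$ with a small fixed $\theta>0$. The composed posterior mean moves by
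$$\alpha_i\theta\operatorname{Cov}_{\nu_*}(z,D_0)+O(\sigma^{2n+2}).$$
For small $\sigma$ this has magnitude at least $c\sigma^{2n+1}$. Since $2n+1=2k+3$, this and (14) complete the proof. □

### A.6 Corollary 1

The cumulant identity of A.1 gives
$$\nabla_xv_*=\frac{(t/\tau)\operatorname{Cov}(\nu_*)-I}{1-t}.$$
By (2), $\operatorname{Cov}(\nu_*)=A_*^{-1}+O(\sigma)=I+O(1-t)$. Also $t/\tau=1+O(1-t)$. Thus $v_*$ is uniformly Lipschitz in $x$. The marginals of $x_t$ solve its continuity equation, so its flow transports them.

The moments of $\nu_i$ are smooth in $(t,x)\in[0,1)\times\mathbb R^d$, so all parameters in §4 are locally Lipschitz there. Since $\omega_i/G_i=G_i/W$ is bounded, the integrand in Step 4 has a local Lipschitz constant in $(t,x)$ bounded by $HG_*$ times a polynomial in $z$. This is integrable by (5). Hence $\hat v_k$ is locally Lipschitz. The final projection gives $|\hat v_k|\le C(1+|x|)$. The ODE therefore has a unique solution, which extends to $t=1$ and satisfies $|X_t|\le C(1+|X_{t_0}|)$.

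Let $Y$ follow $v_*$ from the same starting point. Grönwall's inequality and Theorem 1(i) give
$$|X_1-Y_1|\le C\int_{t_0}^1|\hat v_k-v_*|(t,X_t)\,dt\le Ce^{C|X_{t_0}|}(1-t_0)^{\min(2s,2k+3)+1}(k+1)^{-s}.$$
By Assumption 1, $X_{t_0}$ has Gaussian tails, uniformly in $t_0$ and in the targets. Taking $L^2$ norms proves the claim. □

### A.7 Theorem 2

**Part (i).** In this part constants are absolute, and we use the coordinate $z=(x_1-x/t)/\rho$. The posteriors are $\nu_i\propto\exp(-|z|^2/2+F_i)$ with $F_i(z)=\log p_i(x/t+\rho z)$ and $\nabla F_*=\sum\alpha_i\nabla F_i$. Write $\mu_i,\Sigma_i$ for their means and covariances. Put
$$h=\bar\alpha L_2\rho^2\le\tfrac14,\qquad b=L_3\rho^3,\qquad H_i=I-\Sigma_i^{-1},\qquad D_i=\mu_*-\mu_i .$$

A density $e^{-U}$ with $\nabla^2U\succeq\lambda I$ satisfies $\operatorname{Var}f\le\lambda^{-1}\mathbb E|\nabla f|^2$ (Brascamp & Lieb, 1976). So every $\nu_i$, including $\nu_*$, has Poincaré constant at most $4/3$. For $i\le K$ the same inequality gives $\Sigma_i^{-1}\succeq(1-L_2\rho^2)I$.

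Under $\nu_i$, integration by parts shows that $z-\nabla F_i$ has mean zero, covariance $I-\mathbb E\nabla^2F_i$, and cross-covariance $I$ with $z$. Its residual after affine regression on $z$ therefore has covariance $H_i-\mathbb E\nabla^2F_i\succeq0$. In particular $\|H_i\|\le L_2\rho^2$. Optimality of the regression and the Poincaré inequality give, for unit $w$,
$$0\le w^\top(H_i-\mathbb E\nabla^2F_i)w\le\operatorname{Var}\big(w\cdot[\nabla F_i(z)-\nabla^2F_i(\mu_i)z]\big)\le Chb\sqrt d. \tag{15}$$
The last step uses $\|\nabla^2F_i(z)-\nabla^2F_i(\mu_i)\|^2\le2h\cdot b|z-\mu_i|$.

The fused precision $\Lambda=I-\sum\alpha_iH_i$ is at least $\frac34I$, and the fused mean solves $\Lambda\mu^{\rm G}=\sum\alpha_i(I-H_i)\mu_i$. Using $\mu_i=\mathbb E_{\nu_i}\nabla F_i$, also for $i=*$, we find
$$\Lambda(\mu_*-\mu^{\rm G})=\sum_i\alpha_i\big[\mathbb E_{\nu_*}\nabla F_i-\mathbb E_{\nu_i}\nabla F_i-H_iD_i\big]. \tag{16}$$

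By Lemma 2, the centered versions of $\nu_i$ and $\nu_*$ are both within $Ch\sqrt d$ of $\mathcal N(0,I)$ in $W_2$. So there are $X\sim\nu_i$ and $Y\sim\nu_*$ with $Y-X=D_i+\xi$, $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le Ch^2d$. By Taylor's theorem, the bracket in (16) equals
$$(\mathbb E\nabla^2F_i(X)-H_i)D_i+\mathbb E\big[(\nabla^2F_i(X)-\nabla^2F_i(\mu_i))\xi\big]+O\big(b\,\mathbb E|Y-X|^2\big).$$
By (15) and Cauchy–Schwarz, its norm is at most
$$Cb\big(h\sqrt d\,|D_i|+hd+|D_i|^2+h^2d\big)\le Cb\big(hd+|D_i|^2\big).$$

Finally, $D_i=\mathbb E_{\nu_*}\nabla F_*-\mathbb E_{\nu_i}\nabla F_i$, and both gradients are $h$-Lipschitz. Comparing them with their values at $\mu_i$ gives $|D_i|\le\rho\Delta+h|D_i|+Ch\sqrt d$. Hence $|\mu_*-\mu^{\rm G}|\le C\bar\alpha b(hd+\rho^2\Delta^2)$. The velocity error is this quantity times $\rho/(1-t)=1/t$.

**Part (ii).** Return to the coordinates of §3. Constants may depend on $x$ and on the targets. Let $\mathcal B=\{|z|\le\sigma^{-1/2}\}$.

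Outside a small fixed neighbourhood of $x$, the likelihood times any polynomial in $z$ is $O(e^{-c/\sigma^2})$, and each of $p_1,\dots,p_K,p_*$ is integrable. Inside that neighbourhood these densities are bounded above and below. Consequently $\mathcal B^c$ contributes less than any power of $\sigma$ to every moment of every $\nu_i$, including $\nu_*$.

On $\mathcal B$ we have $\nu_i\propto\exp(-|z|^2/2+f_i(\bar x+\sigma z))$, where $f_i(y)=\log p_i(y)+|y|^2/2$. Expand $f_i$ to second order. This shows that $\nu_i$ is, up to a factor $1+O(\sigma^3(1+|z|)^3)$, a Gaussian density with mean $O(\sigma)$ and covariance $I+O(\sigma^2)$. The mean and covariance of $\nu_i$ differ from those of this Gaussian by $O(\sigma^3)$.

Let $G_i$ now be the moment-matched Gaussians. Their fusion $G_*$ is well posed for small $\sigma$, with mean $a=O(\sigma)$ and covariance $I+O(\sigma^2)$. On $\mathcal B$,
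$$g_i:=\nu_i/G_i=1+O\big(\sigma^3(1+|z|)^3\big),\qquad G_*/G_i=(\text{affine function})+O\big(\sigma^2(1+|z|)^2\big).$$
Since $\nu_*\propto G_*\prod g_i^{\alpha_i}$ there, linearization gives
$$\mu_*-a=\sum_i\alpha_i\int_{\mathcal B}(z-a)\frac{G_*}{G_i}(\nu_i-G_i)+O(\sigma^6).$$
The signed measure $\nu_i-G_i$ annihilates quadratic polynomials. So the affine part of $G_*/G_i$ contributes only a negligible tail, and the remainder contributes $O(\sigma^2\cdot\sigma^3)$. The claim follows from (1).

**Part (iii).** Work in the variable $x_1$. By (1), the true composed posterior is $\nu\propto e^fG$, where $G$ is the fused Gaussian and $|f|\le\delta'$. Let $\operatorname{Var}_\theta$ denote variance under the density proportional to $e^{\theta f}G$. Then
$$\mathrm{KL}(\nu\|G)=\int_0^1\theta\operatorname{Var}_\theta(f)\,d\theta\le\delta'^2/2 .$$
Let $D$ be the difference between the means of $\nu$ and $G$. The variational formula for relative entropy, applied to linear functions, gives
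$$\mathrm{KL}(\nu\|G)\ge\sup_w\Big(w\cdot D-\frac{|w|^2}{2\lambda}\Big)=\frac{\lambda|D|^2}{2}.$$
Hence $|D|\le\delta'/\sqrt\lambda$, and the velocity error is $|D|/(1-t)$. □
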